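# Global Universality of Geometric Deep Networks: Geodesic Foliations and KAM Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric deep network (GDN) sends the output of a feedforward network to a Riemannian manifold through an exponential map. GDNs are known to be universal below the injectivity radius, and at every scale when there are no conjugate points. They never approximate a map that is not null-homotopic. We ask for which metrics they approximate *every* null-homotopic map, and find that the geodesic flow decides the matter. On a closed surface of negative Euler characteristic, they do so if and only if the universal cover is foliated by geodesics. For generic metrics on orientable surfaces this forces the absence of conjugate points. No metric on the two-sphere works. On tori of any dimension, a single quasi-periodic invariant torus suffices, and the Euclidean approximation rates hold at every scale. By KAM theory this covers all metrics near a flat one, although the non-flat ones all have conjugate points. All nilmanifolds work as well. In every dimension at least two we also construct open sets of metrics for which universality fails.

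## 1. Introduction

A standard way to make a neural network $g$ take values in a Riemannian manifold $\mathcal Y$ is to read its output as a tangent vector and predict $\operatorname{Exp}_y\circ g$. Kratsios and Papon (2022) call such models *geometric deep networks* (GDNs). They prove that GDNs are universal within a "universality radius", which keeps the target inside the injectivity radius of $\mathcal Y$. They show that this restriction disappears on Cartan–Hadamard manifolds, and that only null-homotopic maps can ever be approximated.

These results leave a gap. The exponential map is defined on the whole tangent space, and a network may use vectors far longer than the injectivity radius. Every map defined on a cube is null-homotopic, so the topological obstruction says nothing about it. We therefore ask:

> *For which Riemannian metrics is every null-homotopic map a uniform limit of GDNs?*

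To our knowledge, the only closed manifolds known to have this property are those for which some $\operatorname{Exp}_y$ is a covering map, that is, for which some $y$ has no conjugate points. This case falls under the results of Kratsios and Bilokopytov (2020). Elamvazhuthi et al. (2026) quantify the obstruction for maps that are not null-homotopic, and they recover universality in $L^2$ by using measurable lifts. Costa e Silva, Flores and Honorato (2021) study lifts of curves through exponential maps. None of these works decides uniform approximation when conjugate points are present.

### Contributions

One might expect conjugate points to destroy universality. We show that this expectation is generically right on surfaces of higher genus, and wrong on an open set of tori.

| Output space | Are GDNs globally universal? |
|---|---|
| $S^2$ or $\mathbb RP^2$, any metric | Never |
| Surface with $\chi<0$ | Exactly when the universal cover is foliated by geodesics |
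| Orientable surface with $\chi<0$, generic metric | Exactly when there are no conjugate points |
| Surface with $\chi=0$ | A geodesic foliation of the cover is necessary, and on $\mathbb T^2$ not sufficient |
| $\mathbb T^m$ with a quasi-periodic invariant torus | Always, with Euclidean rates |
| Nilmanifold with a left-invariant metric | Always |

In higher dimensions we also give a robust obstruction, and a necessary condition for approximation by networks with bounded outputs.

### Our Approach

We look for sections of $\operatorname{Exp}_y$ over large balls of the universal cover, with values far from the origin. Such a section is a piece of a very old wave front issued from $y$ that crosses the ball without folding.

A degree argument shows that on a surface even an approximate section yields non-crossing geodesics, and hence a foliation. In the other direction, the dynamics can straighten part of the front. In higher genus this happens along the unstable manifold of a closed geodesic. On tori it happens by averaging along an invariant torus.

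The tools are classical. We use the theory of minimal geodesics (Morse, 1924; Bangert, 1988), in its weak KAM form (Fathi, 2008; Schröder, 2014), and the non-uniform hyperbolic theory begun by Katok (1980).

### Organization of Paper

Section 2 fixes the geometric vocabulary, and Section 3 states the results. Appendix A lists the published theorems that we use. Appendix B contains the proofs.

### Notation and Standing Assumptions

Throughout, $\mathcal Y$ is a closed connected smooth Riemannian manifold of dimension $m\ge2$. Its universal cover is $\Pi:M\to\mathcal Y$, with deck group $\Gamma$. We write $\phi_t$ for the geodesic flow on the unit tangent bundles $S\mathcal Y$ and $SM$, and $c_v$ for the geodesic with initial velocity $v$.

We fix a class of continuous networks that is dense in $C(K,\mathbb R^m)$ for every compact $K\subset\mathbb R^p$. The networks of width $p+m+2$ of Kidger and Lyons (2020) are one example. A GDN is a map $\operatorname{Exp}_y\circ g$, where both the network $g$ and the base point $y$ may be chosen. Inputs on a manifold reduce to this case through an injective feature map.

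## 2. Background

### 2.1 Lines and Eikonal Functions

A *line* is a geodesic $\mathbb R\to M$ that minimizes length between any two of its points. A unit-speed curve $c$ is *calibrated* by a 1-Lipschitz function $u$ if $u(c(t))-t$ is constant. Calibrated curves minimize length.

An *eikonal function* is a $C^1$ function with $|\nabla u|\equiv1$. The gradient curves of an eikonal function on $M$ are calibrated, so they foliate $M$ by lines. On a surface, every foliation of $M$ by geodesics arises in this way (Lemma B.2).

### 2.2 Quasi-Periodic Tori

A metric on $\mathbb T^m$ has a *quasi-periodic invariant torus* if there is a smooth closed 1-form $\eta$ with $|\eta|\equiv1$ whose dual vector field is constant, with rationally independent entries, in some smooth global coordinates $\theta\in\mathbb R^m/\mathbb Z^m$. The graph of $\eta$ is then an invariant Lagrangian torus of the geodesic flow. KAM theory produces such tori.

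## 3. Main Results on GDNs

**Definition 1 (Global Universality).** GDNs are *universal on $[0,1]^p$* if they are dense in $C([0,1]^p,\mathcal Y)$. They are *globally universal* if, for every $p$ and every compact $K\subset\mathbb R^p$, each null-homotopic map $K\to\mathcal Y$ is a uniform limit of GDNs.

A point $y$ is a *lifting point* if for every compact $K\subset M$ there is a continuous $s:K\to T_y\mathcal Y$ with $\operatorname{Exp}_y\circ s=\Pi|_K$.

Null-homotopic maps lift to $M$. So if $y$ is a lifting point, every null-homotopic map on a compact set is *exactly* of the form $\operatorname{Exp}_y\circ h$ with $h$ continuous. GDNs based at $y$ are then globally universal.

### 3.1 On Surfaces, Global Universality Requires a Geodesic Foliation

**Theorem 2 (Global Universality on Closed Surfaces).** *Let $m=2$, and consider the following conditions.*

- *(a) GDNs are universal on $[0,1]^2$.*
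- *(b) $M$ is foliated by geodesics.*
- *(c) Every point of $\mathcal Y$ is a lifting point.*

*Then:*

1. ***Positive Euler characteristic:*** *(a) fails for every metric.*
2. ***Negative Euler characteristic:*** *(a), (b) and (c) are equivalent, and hence equivalent to global universality.*
3. ***Zero Euler characteristic:*** *(a) implies (b). There is a metric on $\mathbb T^2$ with a smooth geodesic foliation for which (a) fails.*

In part 2, approximating functions of two variables with a trainable base point already implies exact representation in every input dimension and at every base point.

**Corollary 3 (A Generic Converse to the Local-to-Global Principle).** *Let $\mathcal Y$ be an orientable surface of genus at least two in which every primitive free homotopy class contains only one shortest closed geodesic. This holds for a $C^\infty$-residual set of metrics. Then GDNs are globally universal if and only if $\mathcal Y$ has no conjugate points.*

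**Example 4 (Genericity Is Needed).** Take a non-positively curved surface of genus two that contains a flat cylinder. Replace the metric on the cylinder by $dr^2+h(r)^2d\theta^2$, where $h$ equals its original value $h_0$ near both ends, $h\ge h_0$, and $h$ has a non-degenerate maximum. The longest parallel has conjugate points.

A geodesic entering from outside has Clairaut constant $|c|<h_0$ and crosses the cylinder. It carries the positive Jacobi field $J_0=\sqrt{h^2-c^2}$, and $J_0'=0$ at both ends. Since the Wronskian with $J_0$ is constant, the conditions $J>0$ and $J'\ge0$ on a Jacobi field survive the crossing. They also persist in non-positive curvature. Hence points outside the cylinder have no conjugate points. So (a) holds, and therefore so does (c).

### 3.2 One Invariant Torus Gives Global Universality

**Theorem 5 (Global Universality from a Quasi-Periodic Torus).** *Suppose that $\mathcal Y=\mathbb T^m$ has a quasi-periodic invariant torus $\eta$. Let $\omega_y\in T_y\mathcal Y$ be the vector dual to $\eta$ at $y$.*

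1. ***Exact representation:*** *Every $y$ is a lifting point.*
2. ***Euclidean rates:*** *There is a constant $L$, depending only on $\mathcal Y$ and $\eta$, with the following property. Let $f:[0,1]^p\to\mathcal Y$ be $\lambda$-Lipschitz and let $y\in\mathcal Y$. For all sufficiently large $T$ there is an $L\lambda$-Lipschitz map $h:[0,1]^p\to T_y\mathcal Y$ such that*
$$\sup_x d\big(f(x),\operatorname{Exp}_y(T\omega_y+g(x))\big)\le L\|g-h\|_\infty\qquad\text{whenever }\|g-h\|_\infty\le1 .$$

Euclidean width and depth estimates for Lipschitz maps therefore transfer to GDNs with no restriction on the radius. The price of passing the conjugate points is one large output bias $T\omega_y$.

**Corollary 6 (Nearly Flat Manifolds).** *Every flat metric on a closed manifold has a $C^\infty$-neighbourhood of metrics for which every point is a lifting point.*

Every non-flat metric in this neighbourhood has conjugate points (Hopf, 1948; Burago and Ivanov, 1994). It can happen that no $\operatorname{Exp}_y$ is a covering map. An example is the non-flat, locally homogeneous metric on $\mathbb T^3$ given, for small $\delta>0$, by
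$$dz^2+dx^2+dy^2+\delta\,(\cos 2\pi z\,dx+\sin2\pi z\,dy)^2 .$$

Non-abelian nilmanifolds admit no metric without conjugate points at all (Croke and Schroeder, 1986; see Ivanov and Kapovitch, 2014, for smooth metrics). They nevertheless support globally universal GDNs.

**Theorem 7 (Nilmanifolds).** *Let $\mathcal Y=\Gamma\backslash G$, where $G$ is a simply connected nilpotent Lie group with any left-invariant metric and $\Gamma$ is a lattice. Then every point is a lifting point.*

### 3.3 Obstructions in Every Dimension

A *bottle* is a smoothly embedded closed ball $D\subset\mathcal Y$ whose boundary has a collar $N\cong S^{m-1}\times[0,1]$ in $D$ such that $N$ has strictly convex boundary. An example is the ball $r\le r_2$ in a metric $dr^2+h(r)^2\mathbf g_{S^{m-1}}$ with $r_1<r_2$ and $h'(r_1)<0<h'(r_2)$. Bottles can be inserted into any open set, and they persist under $C^1$-small changes of the metric.

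**Theorem 8 (A Robust Obstruction).** *If $\mathcal Y$ contains two disjoint bottles, then GDNs are not universal on $[0,1]^m$.*

On $\mathbb T^m$, both global universality and its failure thus occur on non-empty open sets of metrics. The necessity of a foliation also extends to higher dimensions, provided that the networks' outputs stay bounded as the error tends to zero.

**Theorem 9 (Bounded Approximation Requires a Foliation by Lines).** *Let $M$ be contractible. Suppose that every $f\in C([0,1]^{2m+1},\mathcal Y)$ is a uniform limit of GDNs $\operatorname{Exp}_{y_n}\circ g_n$ with $\sup_n\|g_n\|_\infty<\infty$. Then $M$ carries an eikonal function.*

**Corollary 10 (Fragility under Rough Perturbations).** *The metrics satisfying the hypothesis of Theorem 9 are nowhere dense in the $C^0$ topology. On any closed surface, so are the metrics for which GDNs are universal on $[0,1]^2$.*

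The perturbation behind Corollary 10 is a familiar way of destroying invariant tori; see Bangert (1988) and Ruggiero (2004).

## Conclusion

Beyond the injectivity radius, the expressive power of a GDN is a dynamical property of the output metric. Conjugate points generically destroy it in higher genus. They do no harm on nearly flat tori or on nilmanifolds.

### Future Work

We leave two questions open. On $\mathbb T^2$ we have a necessary condition and a sufficient one, but no exact criterion. For $m\ge3$ we do not know whether the boundedness hypothesis of Theorem 9 can be removed.

## Appendix A. Additional Background

In (A1)–(A3), $\mathcal Y$ is an orientable surface of genus at least two.

**(A1)** (See Bridson and Haefliger, 1999, Part III.) $M$ is Gromov hyperbolic, and its boundary $\partial M$ is a circle on which $\Gamma$ acts minimally. Quasi-geodesics with fixed constants have two distinct endpoints, which depend continuously on the curve. The stabilizer of a boundary point is trivial or infinite cyclic. In the second case it fixes exactly two boundary points, and these are the only accumulation points of its orbits in $M$. We call them *periodic points*, and together a *periodic pair*.

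**(A2)** (Morse, 1924; see Schröder, 2014, Propositions 1.9 and 4.3.) A line with a periodic endpoint $\xi$ is asymptotic, in that direction, to a lift of a closed geodesic. Suppose that the class of a generator of the stabilizer of $\xi$ contains only one shortest closed geodesic. Then, up to constants, only one 1-Lipschitz function on $M$ has a calibrated ray from every point to $\xi$.

**(A3)** (Glasmachers et al., 2014.) On the compact set of vectors tangent to projections of lines, the topological entropy of the geodesic flow equals the volume entropy. In particular it is positive.

**(A4)** (Buzzi, Crovisier and Lima, 2023, Main Theorem and Theorem 1.1, extending Lima and Sarig, 2019.) Let $\mu$ be an ergodic measure of positive entropy for a smooth non-singular flow on a closed 3-manifold. Then there is a suspension of an irreducible countable Markov shift, with bounded Hölder roof function, and a Hölder semiconjugacy from it into the flow whose image has full $\mu$-measure.

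**(A5)** (Inclination lemma; Palis and de Melo, 1982.) Let $O$ be a hyperbolic closed orbit of the geodesic flow of a surface, and let a curve $D$ meet $W^s(O)$ transversally. Let $\Delta$ be a compact disc in the unstable manifold of a lift of $O$. Then the projection $\Delta\to S\mathcal Y$ is a $C^1$-limit of maps $z\mapsto\phi_{\tau_n(z)}(\nu_n(z))$, where $\nu_n:\Delta\to D$ and $\tau_n:\Delta\to(0,\infty)$ are smooth. This is the usual statement for the Poincaré map, followed by flowing for a bounded time.

**(A6)** (KAM theorem; Pöschel, 1982; Salamon, 2004.) Let $H_0$ be a positive definite quadratic form in the momenta on $T^*\mathbb T^m$, and let $\omega=\nabla H_0(I_0)$ be Diophantine. Every smooth Hamiltonian sufficiently $C^\infty$-close to $H_0$ near $\mathbb T^m\times\{I_0\}$ has a nearby smooth invariant Lagrangian graph. The flow on it is smoothly conjugate to the linear flow $\omega$.

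**(A7)** (Rifford and Trélat, 2005; Agrachev, 2009.) The image of the exponential map of a complete bracket-generating sub-Riemannian manifold has non-empty interior. By Sard's theorem, this map therefore has a regular point.

## Appendix B. Proofs

### B.1 Technical Lemmas

The first two lemmas are standard.

**Lemma B.1.** *A locally 1-Lipschitz function $u$ is differentiable at each interior point of a calibrated curve $c$, with gradient $\dot c$. Any sequence of eikonal functions on balls exhausting $M$ has, after adding constants, a subsequence converging in $C^1_{\rm loc}$ to an eikonal function on $M$.*

*Proof.* For small $\delta$ and near $c(0)$, the function $u$ lies between $u(c(\delta))-d(\cdot,c(\delta))$ and $u(c(-\delta))+d(\cdot,c(-\delta))$. These two smooth functions agree to first order at $c(0)$. This proves the first claim.

For the second, take a locally uniform limit $u$ by Arzelà–Ascoli. If $x_n\to x$, every limit point of $\nabla u_n(x_n)$ is tangent to a line calibrated by $u$, and so equals $\nabla u(x)$. Hence the gradients converge locally uniformly. ∎

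A *geodesic field* is a continuous unit vector field $X$ such that every geodesic tangent to $X$ at one point is an integral curve of $X$.

**Lemma B.2.** *On a surface, a geodesic field is locally Lipschitz and its dual 1-form is closed. Hence $M$ is foliated by geodesics if and only if it carries an eikonal function.*

*Proof.* Use Fermi coordinates along a short leaf. A nearby leaf is the graph of a function $w$ with $|w''|\le C(|w|+|w'|)$, and $w$ has no zero unless it vanishes identically. This forces $|w'(0)|\le C'|w(0)|$, which is the Lipschitz bound.

Almost everywhere we have $dX^\flat(X,\cdot)=\langle\nabla_XX,\cdot\rangle-\frac12d|X|^2=0$. In dimension two this gives $dX^\flat=0$.

Finally, the tangent lines of a foliation by geodesics vary continuously, because leaves do not cross. On the simply connected surface $M$ they can be oriented, and the resulting closed form is exact. ∎

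Let $U$ be open in $M$ or in $\mathcal Y$. An *$\varepsilon$-section over $U$ at $y$* is a smooth map $s$ from $U$ to the tangent space at $y$ with $d(\operatorname{Exp}_y s(x),x)\le\varepsilon$ for all $x$. If $d(y,U)>\varepsilon$, then $s$ does not vanish. For non-vanishing $s$ put
$$X_s(x)=\phi_{|s(x)|}\big(s(x)/|s(x)|\big).$$
This unit vector is based within $\varepsilon$ of $x$, and its backward geodesic passes through $y$.

**Lemma B.3.** *Let $h:[0,1]^p\to M$ be continuous. Let $\operatorname{Exp}_y\circ g$ be $\varepsilon$-close to $\Pi\circ h$, where $\varepsilon<\operatorname{inj}(\mathcal Y)$. Then there is a lift $\tilde y$ of $y$ with a $2\varepsilon$-section at $\tilde y$ over every open set on which $h$ has a continuous right inverse.*

*Proof.* The map $\operatorname{Exp}_y\circ g$ has a lift that is $\varepsilon$-close to $h$. Any two lifts differ by a deck transformation, so this lift is $\operatorname{Exp}_{\tilde y}\circ g$ for some $\tilde y$. Compose $g$ with the right inverse and smooth the result. ∎

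**Lemma B.4 (Approximate Sections Contain Their Rays).** *Let $s$ be an $\varepsilon$-section over $U$. Let $B=B(x,4r)$ satisfy $\overline B\subset U$, $\varepsilon<r$ and $5r<\operatorname{inj}(\mathcal Y)$. Let $C$ be the component of $\operatorname{Exp}_y^{-1}(B(x,3r))$ containing $s(x)$. Then:*

1. *$s(B(x,2r))\subset C\subset s(B)$ and $C\cap s(\partial B)=\emptyset$, and $s|_B$ has odd degree over $C$.*
2. *If $s$ does not vanish, then for $|t|\le r$ there is $x_t\in B$ with $s(x_t)=(|s(x)|+t)\,s(x)/|s(x)|$ and $X_s(x_t)=\phi_tX_s(x)$.*

*Proof.* Write $E=\operatorname{Exp}_y$. The inclusion $s(B(x,2r))\subset C$ follows from connectedness. The set $E(s(\partial B))$ misses $B(x,3r)$, so the mod 2 degree of $s|_B$ is defined and constant on $C$.

The map $E\circ s$ is homotopic to the inclusion by a homotopy that moves points by at most $\varepsilon$. A regular value $x'\in B(x,r)$ of $E\circ s$ therefore has an odd number of preimages, all in $B(x,2r)$. These preimages form a union of fibres of $s$ over regular values in $C$. One of these fibres has odd cardinality, which proves 1.

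The radial segment in 2 is mapped by $E$ into $B(x,3r)$. It therefore lies in $C\subset s(B)$, and in particular it misses $0$. ∎

**Lemma B.5 (Approximate Sections Converge to Foliations).** *Let $m=2$ and let $U\subset M$ be open. Let $s_n$ be non-vanishing $\varepsilon_n$-sections over $U_n$, at arbitrary base points, with $\varepsilon_n\to0$. Suppose that each compact subset of $U$ eventually lies in $U_n$. Then a subsequence of $X_{s_n}$ converges locally uniformly to a geodesic field on $U$.*

*Proof.* Pass to a subsequence along which the sets $X_{s_n}(U_n)$ converge, in the sense of Kuratowski, to a closed set $\mathcal X\subset SM$. For $x\in U$ the fibre $\mathcal X_x$ is non-empty. By Lemma B.4(2), $\mathcal X$ is locally flow-invariant over $U$. It remains to show that $\mathcal X_x$ is a single vector.

Let $v=\lim X_{s_n}(x_n)$ and $v'=\lim X_{s_n}(x'_n)$ belong to $\mathcal X_x$, so that $x_n,x_n'\to x$. Suppose that $v$ and $v'$ are linearly independent. Fix a small $r$, and let $I_n,I'_n$ be the radial segments of length $2r$ centred at $s_n(x_n)$ and $s_n(x'_n)$.

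For large $n$ both segments lie in the set $C$ of Lemma B.4. They are also disjoint. Otherwise they would lie on one ray, and in the limit $v'=\phi_tv$ with $|t|\le2r$, which forces $v'=v$.

Translate the segments slightly, so that they and their endpoints are transverse to $s_n$. Then $s_n^{-1}(I_n)\cap B$ is a compact 1-manifold with an odd number of boundary points over each endpoint of $I_n$. It therefore contains an arc joining a preimage of one endpoint to a preimage of the other.

This arc lies within $o(1)$ of the chord $c_v([-r,r])$, and its ends tend to the ends of that chord. In the same way, $I'_n$ gives an arc following $c_{v'}([-r,r])$. In normal coordinates the two chords are distinct diameters of a disc, so the two arcs meet for large $n$. This contradicts $I_n\cap I_n'=\emptyset$.

Thus $v'=\pm v$. Suppose that $v'=-v$. Along a short path from $x_n$ to $x'_n$, the map $X_{s_n}$ then takes a value orthogonal to $v$ in a local trivialization. A limit of these values lies in $\mathcal X_x$, which we have just excluded. ∎

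**Lemma B.6 (Detours).** *Fix $x$ and a small $\rho>0$. For small $\delta$, any two points $a,b\in\partial B(x,\rho)$ are joined in $B(x,2\rho)\setminus B(x,\delta)$ by a path of length at most $2\rho+O(\delta^2)$.*

*Proof.* Choose a unit vector $e$ at $x$ that makes angles at most $\pi/2$ with the directions to $a$ and to $b$. Put $x'=\operatorname{Exp}_x(3\delta e)$. By Taylor's formula, $d(x',a)\le\rho+O(\delta^2)$.

In normal coordinates, the minimizing geodesic from $x'$ to $a$ is $3\delta e+ta/\rho+O(\delta^2)$ for $t\le4\delta$. It misses $B(x,\delta)$ during that time, and afterwards it misses it by the triangle inequality. The same holds for $b$. ∎

### B.2 Proof of Theorem 2: Necessity

**The case $\chi\le0$.** Here $M$ is a plane. Let $h$ be a homeomorphism from $[0,1]^2$ onto a disc containing a ball of radius $n$. By (a) and Lemma B.3, there is a $1/n$-section over this ball.

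The ball contains two balls of radius $n/4$ at distance at least $n/4$ from each other. One of them lies at distance at least $n/8$ from the base point, so for large $n$ the section does not vanish there. Move its centre into a fixed compact set by a deck transformation. Lemma B.5 with $U=M$ now gives a geodesic field on $M$. Thus (a) implies (b).

**The case $\chi>0$.** Here $M\cong S^2$. Fix $q_1\ne q_2$ in $M$. Choose $h_n:[0,1]^2\to M$ that maps two disjoint subsquares homeomorphically onto $M\setminus B(q_1,1/n)$ and $M\setminus B(q_2,1/n)$.

If (a) holds, we obtain $1/n$-sections over the interiors of both sets at a common base point $y_n$. We may assume that $y_n\to y$. Lemmas B.5 and B.2 give a closed unit 1-form on $U=M\setminus\{y,q_i\}$, for each $i$. Its periods vanish, because $H_1(U)$ is generated by arbitrarily short loops.

So $U$ carries an eikonal function $u$, which extends to a 1-Lipschitz function on $M$. Its extrema lie at the punctures. Hence $y\ne q_i$, and after a change of sign the minimum is at $y$ and the maximum at $q_i$. Every gradient curve runs from $y$ to $q_i$, so for $x\in U$,
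$$d(y,x)\le u(x)-u(y)<u(q_i)-u(y)\le d(y,q_i).$$
Each of $q_1$ and $q_2$ is therefore the unique point farthest from $y$, which is absurd. This proves part 1. ∎

### B.3 Proof of Theorem 2: Sufficiency When $\chi<0$

Since (c) implies (a), it remains to show that (b) implies (c). Passing to a double cover, we may assume that $\mathcal Y$ is orientable.

Let $\mathcal U$ be the set of eikonal functions on $M$ modulo constants. It is non-empty by (b) and compact by Lemma B.1. Let $\mathcal U_\xi\subset\mathcal U$ consist of the functions all of whose gradient lines have forward endpoint $\xi\in\partial M$. The set $\{(\xi,u):u\in\mathcal U_\xi\}$ is compact and $\Gamma$-invariant. We write $e^\pm(v)$ for the endpoints of $c_v$ whenever it is a quasi-geodesic.

**Step 1: Diverging gradient lines enclose large balls.** *Let $u\in\mathcal U$, and let $\sigma$ be a path joining two gradient lines with different forward endpoints. Then the union of the gradient lines meeting $\sigma$ contains balls $B(x_t,R_t)$ with $u(x_t)=t$ and $R_t\to\infty$ as $t\to\infty$.*

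The gradient flow identifies the plane $M$ with $u^{-1}(0)\times\mathbb R$, so $u^{-1}(0)\cong\mathbb R$. The union in question contains the strip $[a,b]\times\mathbb R$ between the two lines $c_a,c_b$, which we parametrize by $u$.

Choose $x_t\in[a,b]\times\{t\}$ equidistant from $c_a(t)$ and $c_b(t)$. This common distance tends to infinity. Since $u$ is 1-Lipschitz, $d(x_t,c_a(t))\le2\,d(x_t,c_a(\mathbb R))$, and likewise for $c_b$. So the distance from $x_t$ to the boundary of the strip tends to infinity.

**Step 2: Every $\mathcal U_\xi$ is non-empty.** By compactness and minimality, it is enough to find one such $\xi$. Take $u\in\mathcal U$. If its gradient lines share their forward endpoint, we are done.

Otherwise apply Step 1, and choose $\gamma_t\in\Gamma$ that moves $x_t$ into a fixed compact set. The sets $\gamma_t\sigma$ have bounded diameter and leave every compact set. Along a subsequence they converge to a point $\xi$, and $-u\circ\gamma_t^{-1}$ converges in $\mathcal U$. For large $t$, the forward gradient lines of $-u\circ\gamma_t^{-1}$ through any fixed compact set reach $\gamma_t\sigma$. The limit therefore belongs to $\mathcal U_\xi$.

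**Step 3: Two functions in $\mathcal U_\xi$ differ only along periodic pairs.** Let $u,w\in\mathcal U_\xi$. Their gradients are never opposite, because a line has distinct endpoints. By compactness, $1+\langle\nabla u,\nabla w\rangle\ge\kappa>0$, with $\kappa$ independent of $\xi$, $u$ and $w$. Define
$$W(u,w)=\{a\nabla u(x)+b\nabla w(x)\in SM:\ a,b>0,\ \nabla u(x)\ne\nabla w(x)\}.$$
This set is open and disjoint from the graphs of $\nabla u$ and $\nabla w$, and its boundary lies in their union. Both graphs are flow-invariant, so $W=W(u,w)$ is flow-invariant too.

For $v\in W$ we have $d(u+w)(v)\ge(a+b)\kappa\ge\kappa$. Hence $d(c_v(t),c_v(t'))\ge\kappa|t-t'|/2$, so $c_v$ is a quasi-geodesic with uniform constants.

The functions $u$ and $w$ are bounded above along any sequence that converges to a boundary point other than $\xi$. Indeed, the gradient rays from its terms to $\xi$ all meet one compact set. Since $u+w\to\infty$ along $c_v$, we get $e^+(v)=\xi$.

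By Poincaré recurrence for the Liouville measure, for a dense set of $v\in W$ there are $t_n\to-\infty$ and $\gamma_n\in\Gamma$ with $\gamma_n^{-1}\phi_{t_n}v\to v$. These vectors eventually lie in $W$, so $\gamma_n$ fixes $\xi$. Also $\gamma_nc_v(0)\to e^-(v)$. By (A1), $\{e^-(v),\xi\}$ is a periodic pair. By continuity, the same holds for every $v\in\overline W$.

**Step 4: These graphs and wedges fill $SM$.** Fix $x$. Let $I_\xi\subset S_xM$ be the set of unit vectors $a\nabla u(x)+b\nabla w(x)$ with $a,b\ge0$ and $u,w\in\mathcal U_\xi$. Each $I_\xi$ is non-empty and connected, and $I=\bigcup_\xi I_\xi$ is compact.

The map $e^+:I\to\partial M$ is a continuous surjection with fibres $I_\xi$, so preimages of connected sets are connected. Hence $I$ and all the sets $I\setminus I_\xi$ are connected. If $I$ were an arc, a fibre missing both of its ends would disconnect it. Therefore $I=S_xM$.

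It follows that all geodesics are uniform quasi-geodesics, and that $e^\pm$ are continuous on $SM$. Step 3 now gives the following statement.

> $(\ast)$ If the endpoints of $v\in S_xM$ are not a periodic pair, then $v=\nabla u(x)$ for *every* $u\in\mathcal U_{e^+(v)}$, and $v=-\nabla u(x)$ for *every* $u\in\mathcal U_{e^-(v)}$.

Indeed, $v$ lies in the closure of no wedge. So $v=\nabla u_1(x)$ for some $u_1\in\mathcal U_{e^+(v)}$, and $\nabla u(x)\neq v$ would put $v$ in $\overline{W(u,u_1)}$. For the second assertion, apply the first to $-v$.

**Step 5: A suitable hyperbolic closed orbit.** By (A3) and the variational principle, the projections of lines carry an ergodic measure $\mu$ of positive entropy. Almost every vector is non-periodic and recurrent in both time directions. By (A2), neither endpoint of its lifts is periodic. Fix such a vector $v$ in the image of the coding (A4).

Let $O$ be the closed orbit coded by any periodic sequence. By irreducibility, we can splice the past of that sequence to the future of a code of $v$. By Hölder continuity, the resulting orbit $v'$ converges exponentially to $O$ in the past and to the orbit of $v$ in the future. Splicing in the other order gives an orbit $v''$ with the roles of past and future exchanged.

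The forward endpoints of the lifts of $v'$ are not periodic, so $v'\ne O$. If both multipliers of $O$ had modulus one, no other orbit could approach it exponentially fast. Their product is one, so $O$ is hyperbolic.

**Step 6: Its invariant manifolds contain graphs over large balls.** Lift $O$ to an orbit with backward endpoint $\xi_-$ and forward endpoint $\xi_+$. These form a periodic pair. The unstable manifold $W^u$ of the lifted orbit is a connected smooth immersed surface on which $e^-=\xi_-$. It contains a lift of $v'$, so $e^+$ is not constant on it.

Let $V=W^u\cap\{e^+\ne\xi_+\}$. This set is flow-invariant and open in $W^u$. It contains a path whose ends have different values of $e^+$: follow a path from the lift of $v'$ to the lifted orbit, and stop just before $e^+$ first equals $\xi_+$.

The endpoints of a vector in $V$ are not a periodic pair. By $(\ast)$, $V$ lies in the graph of the gradient of a single eikonal function. This graph is locally Lipschitz by Lemma B.2, so $V$ has no non-zero vertical tangent vector. Hence $V$ projects diffeomorphically onto an open subset of $M$. By Step 1, that subset contains arbitrarily large balls. The same argument with $v''$ applies to the stable manifold.

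**Step 7: Conclusion.** Let $y\in\mathcal Y$. A large ball contains a lift of $y$, so by Step 6 the fibre $S_y\mathcal Y$ meets $W^s(O)$ transversally.

Let $K\subset M$ be compact, and let $\Delta$ be a smooth closed disc containing $K$ in its interior. After a deck transformation, $\Delta$ lies in the projection of $V$, and we regard it as a disc in $V$.

Apply (A5) with $D=S_y\mathcal Y$, and put $s_n=\tau_n\nu_n:\Delta\to T_y\mathcal Y$. Then $\operatorname{Exp}_y\circ s_n\to\Pi|_\Delta$ in $C^1$. Thus $\operatorname{Exp}_y\circ s_n=\Pi\circ j_n$, where $j_n:\Delta\to M$ converges in $C^1$ to the inclusion. For large $n$, the map $j_n$ is an embedding whose image contains $K$. The map $s_n\circ j_n^{-1}|_K$ shows that $y$ is a lifting point. This proves part 2. ∎

**Proof of Corollary 3.** Without conjugate points, $\operatorname{Exp}_y$ is a universal covering map, so $y$ is a lifting point.

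Conversely, assume global universality. By Step 3, $\mathcal U_\xi$ is a single point when $\xi$ is not periodic. By (A2), the same holds when $\xi$ is periodic. By Step 4, every geodesic is then a gradient line. So there are no conjugate points.

For genericity, fix a primitive class and an integer $k$. Consider the metrics for which all shortest loops in the class are less than $1/k$ apart in the uniform distance, up to a shift of the constant-speed parameter. This set is open, by compactness of the set of minimizers. It is dense, because multiplying the metric by $1+\delta\psi$, where $\psi\ge0$ vanishes exactly on one shortest loop, makes that loop the only shortest one. Now intersect over all classes and all $k$. ∎

### B.4 Proof of Theorem 2: A Foliated Torus That Is Not Universal

On $\mathbb R^2/(2\mathbb Z\times\mathbb Z)$ take
$$\mathbf g=dr^2+\big(1-\tfrac14\sin^2\pi r\big)^{-1}d\theta^2 .$$
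The function $u_0=\theta-\frac1{2\pi}\cos\pi r$ is eikonal on $\mathbb R^2$. Its gradient $X$ descends to the torus and satisfies $\dot r=\frac12\sin\pi r$. The strips $N_j=\{|r-j|\le\frac14\}$, $j\in\mathbb Z$, have strictly convex boundary.

The gradient line $c_j$ with $c_j(0)=x_j=(j+\frac12,0)$ leaves the adjacent even strip and enters the adjacent odd strip. The lines $c_{j-1}$ and $c_j$ are mirror images, so $d(c_{j-1}(t),c_j(t))\le2$ for all $t$.

Write $\mathbf g=du_0^2+\alpha^2$. Let $\psi_\delta\ge0$ be a periodic cutoff, equal to $1$ within $\delta/2$ of the points $(j+\frac12,k)$, $j,k\in\mathbb Z$, and supported within $\delta$ of them. Put
$$\mathbf g_\delta=du_0^2+(1+\delta^{-4}\psi_\delta)\,\alpha^2 .$$
Then $u_0$ is still eikonal, so the torus has a smooth $\mathbf g_\delta$-geodesic foliation.

**Claim.** *As $\delta\to0$, every $\mathbf g_\delta$-line through $x_j$ converges to $c_j$, up to orientation.*

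The distance functions converge locally uniformly, so every limit is a $\mathbf g$-line. The convergence is $C^1$ away from the points $(j+\frac12,k)$.

Let $a$ and $b$ be the first points at which the line meets $\partial B(x_j,\rho)$ in the two time directions. By Lemma B.6, its length between them is at most $2\rho+O(\delta^2)$. Hence $\int|\alpha|=O(\delta^2)$ until it leaves $B(x_j,\delta/2)$. It therefore leaves that ball within $O(\delta^2)$ of $\operatorname{Exp}_{x_j}(\pm\frac\delta2X)$.

Let $\vartheta$ be the angle between $X$ and the direction to $b$. The length from $a$ to $b$ is at least
$$2\rho+\tfrac\delta2(1-|\cos\vartheta|)-O(\delta^2).$$
So $|\cos\vartheta|\to1$, which proves the claim.

Now fix a small $\delta$, and suppose that (a) holds for $\mathbf g_\delta$. Section B.2 gives sections $s_n$ at points $y_n$ such that $X_{s_n}\to\nabla u$ locally uniformly, for some eikonal function $u$.

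By the claim, the gradient line of $u$ through $x_j$ follows $c_j(t)$ or $c_j(-t)$ for a long time. Since $u$ is 1-Lipschitz and $c_{j-1},c_j$ stay close, the orientation is the same for all $j$. So for every $j$ of one parity, gradient lines of $u$ enter $N_j$ through both of its boundary lines.

For such a $j$, join two points just inside $N_j$ on these entering lines by a path $\beta$ in the interior of $N_j$. For large $n$, the backward geodesics of $X_{s_n}$ at the two ends of $\beta$ leave $N_j$ through different sides. By strict convexity, leaving through a given side is an open condition. Hence the backward geodesic from some point of $\beta$ never leaves $N_j$.

That geodesic passes through $y_n$, so $y_n\in N_j$. The same argument gives $y_n\in N_{j+2}$ for large $n$, a contradiction. This completes the proof of Theorem 2. ∎

### B.5 Proofs of the Results of Section 3.2

**Proof of Theorem 5.** We use first-order averaging. Work in the coordinates $\theta$, so that $M=\mathbb R^m$ and the field dual to $\eta$ is a constant vector $\omega$. Let $A(\theta)$ be the inverse of the metric matrix, and let $\bar A$ be its mean, which is positive definite.

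Write momenta as $\eta(\theta)+I$. Since $\eta$ is closed, $(\theta,I)$ are canonical coordinates. The Hamiltonian is exactly
$$H=\tfrac12+\omega\cdot I+\tfrac12I^\top A(\theta)I .$$

Consider the geodesic from $y$ with initial velocity $\omega+v/T$. For $\tau\in[0,1]$ set $\theta(T\tau)=y+T\tau\omega+z(\tau)$ and $J(\tau)=T\,I(T\tau)$. Then $\zeta=(z,J)$ starts at $(0,J_0)$, where $J_0=A(y)^{-1}v$, and solves
$$\zeta'=F(y+T\tau\omega,\zeta),\qquad F(\theta,z,J)=\Big(A(\theta+z)J,\ -\tfrac12\partial_\theta\big[J^\top A(\theta+z)J\big]\Big).$$
The mean of $F$ over $\theta$ is $\bar F=(\bar AJ,0)$. The averaged equation has the solution $\zeta_0(\tau)=(\tau\bar AJ_0,J_0)$.

The linear flow $\omega$ is uniquely ergodic. Approximating $\zeta_0$ by a step function, we obtain
$$\delta_T:=\sup_{\tau\le1}\Big|\int_0^\tau\big[F(y+T\sigma\omega,\zeta_0(\sigma))-\bar F(\zeta_0(\sigma))\big]d\sigma\Big|\longrightarrow0$$
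as $T\to\infty$, uniformly for bounded $v$.

On bounded sets, the $\zeta$-derivatives of $F$ are bounded independently of $\theta$. Gronwall's inequality therefore gives $|\zeta-\zeta_0|=O(\delta_T)$. Applied to the variational equations, it also bounds the second derivatives of $\zeta(1)$ with respect to $v$, uniformly in large $T$. Hence
$$\Phi_T(v):=\operatorname{Exp}^M_y(T\omega+v)-y-T\omega\ \longrightarrow\ Pv\quad\text{in }C^1_{\rm loc},\qquad P=\bar AA(y)^{-1}.$$

The norms of $P$ and $P^{-1}$ are bounded independently of $y$. On any fixed ball and for large $T$, the map $\Phi_T\circ P^{-1}$ is 2-bi-Lipschitz, and its image contains the ball of half the radius.

Choose $k_T\in\mathbb Z^m$ with $|k_T-y-T\omega|\le\sqrt m$. On any fixed compact set and for large $T$, we may define
$$s(x)=T\omega+\Phi_T^{-1}(x+k_T-y-T\omega).$$
Then $\operatorname{Exp}^M_ys(x)=x+k_T$, which proves part 1.

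For part 2, take $h=s\circ\tilde f-T\omega$, where $\tilde f$ is a lift of $f$. Both estimates follow from the bi-Lipschitz bound on a sufficiently large ball, because the metric of $M$ is uniformly equivalent to the Euclidean one. ∎

**Proof of Corollary 6.** By Bieberbach's theorem, we may pass to a finite cover that is a torus. By (A6), every nearby metric has an invariant graph of a closed 1-form on which the flow is conjugate to a Diophantine linear flow. The form has constant non-zero norm. Rescale it to norm one and apply Theorem 5. ∎

**Proof of Theorem 7.** We use the rescaling of Pansu (1983). Identify $G$ with its Lie algebra $\mathfrak g$, and let $\mathfrak g^j$ be the lower central series. Let $V_j$ be the orthogonal complement of $\mathfrak g^{j+1}$ in $\mathfrak g^j$, and let $\delta_\lambda$ act on $V_j$ as multiplication by $\lambda^j$.

The brackets $[a,b]_\lambda=\delta_\lambda[\delta_\lambda^{-1}a,\delta_\lambda^{-1}b]$ are polynomial in $\lambda$. At $\lambda=0$ they define the associated graded algebra, which is generated by $V_1$.

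Choose an orthonormal basis $e_i\in V_{w_i}$, and let $X_i^\lambda$ be the corresponding left-invariant fields for $[\cdot,\cdot]_\lambda$. The map $\delta_\lambda$ carries $\lambda^2\mathbf g$ to a metric $\mathbf g_\lambda$ with orthonormal frame $\lambda^{w_i-1}X_i^\lambda$. Its Hamiltonian is
$$H_\lambda(x,I)=\tfrac12\sum_i\lambda^{2w_i-2}\langle I,X_i^\lambda(x)\rangle^2 .$$
This is smooth up to $\lambda=0$, where it is the sub-Riemannian Hamiltonian of the graded group. So the exponential maps $E_\lambda:T_0^*\mathfrak g\to\mathfrak g$ converge to $E_0$ in $C^1_{\rm loc}$.

By (A7) and the inverse function theorem, for all small $\lambda$ the map $E_\lambda$ has a smooth section over one fixed open set. The frames are locally bounded uniformly in $\lambda$, so this set contains a $\mathbf g_\lambda$-ball of some fixed radius $c>0$.

The exponential map of $\mathbf g$ at the identity thus has a section over a ball of radius $c/\lambda$. By homogeneity, the same holds at every base point. For small $\lambda$, such a ball contains a $\Gamma$-translate of any given compact set. ∎

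### B.6 Proofs of the Results of Section 3.3

**Proof of Theorem 8.** The collar serves as an isolating block in the sense of Conley (1978). Enlarge the two bottles to disjoint closed balls. Let $f:[0,1]^m\to\mathcal Y$ map two disjoint subcubes homeomorphically onto them.

Suppose that a GDN approximates $f$ closely. Its base point is far from one of the two balls. We obtain a bounded non-vanishing $\varepsilon$-section $s$ over a fixed neighbourhood of the corresponding bottle $D$, with $\varepsilon$ as small as we wish.

Let $X_s(x)$ be based in $D$. By repeated use of Lemma B.4(2), the ray through $s(x)$ stays in the image of $s$ for as long as its geodesic stays in $D$. That image is bounded and misses $0$. So the geodesic leaves $D$ in both time directions, and until then its tangent vectors are values of $X_s$.

Let $N'=S^{m-1}\times[\frac14,\frac34]\subset N$. For $x\in N'$, record the components of $\partial N$ that the geodesic of $X_s(x)$ first meets in backward and in forward time. By strict convexity these meetings are transversal. The ordered pair of components is therefore locally constant, and hence constant on $N'$.

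Now take $x$ well inside $D\setminus N$. Its geodesic crosses $N$ from the outer sphere to the inner one in the past, and from the inner sphere to the outer one in the future. Each crossing meets $S^{m-1}\times\{\frac12\}$ with a tangent vector in $X_s(N')$. The two crossings give different ordered pairs, a contradiction. ∎

**Proof of Theorem 9.** Embed $M$ as a closed subset of $\mathbb R^{2m+1}$. Being a contractible manifold, it is a retract. Apply Lemma B.3 to the retraction, restricted to a cube that contains a ball of radius $R$ in $M$.

We obtain uniformly bounded $\varepsilon_n$-sections $s_n$ over this ball, with $\varepsilon_n\to0$. Their base points are bounded. After passing to a subsequence and applying parallel transport, we may assume that they all equal one point $y$. As in Section B.2, restrict to a ball $U$ of radius $R/4$ away from $y$. Put $E=\operatorname{Exp}_y$.

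*Step 1: The limiting sheet.* Along a subsequence, the sets $s_n(U)$ have a Kuratowski limit. Let $C$ be its intersection with $E^{-1}(U)$. Then $E:C\to U$ is proper and onto.

Let $v\in C$ and $x=E(v)$. For small $r$, let $C_r$ be the component of $E^{-1}(B(x,3r))$ that contains $v$. We have $v=\lim s_n(x_n)$ with $x_n\to x$. So for large $n$, the set $C_r$ is the component that appears in Lemma B.4.

Hence $C_r\subset C$, and $C_r$ does not depend on the choice of $v$ over $x$. Thus $C$ is open, and the fibre $C\cap E^{-1}(x)=\bigcap_r\overline{C_r}$ is connected.

*Step 2: The norm descends to $U$.* Let $x\neq x'$ be regular values of $E$ in a small convex ball. Their fibres in $C$ are single points $v$ and $v'$. Join $x$ to $x'$ by an almost minimizing embedded arc $\beta$ transverse to $E$.

The preimage of $\beta$ in $C$ is a compact connected 1-manifold, and hence an arc from $v$ to $v'$. Because fibres are connected, $E$ maps it monotonically onto $\beta$. The Gauss lemma bounds $\big||v|-|v'|\big|$ by the length of $\beta$, and therefore by $d(x,x')$.

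Conjugate points are isolated along rays, so the regular points of $E$ are dense. By Sard's theorem, so are the points over regular values. The inequality therefore holds for all $v,v'\in C$ over the small ball. Hence $u(E(v))=|v|$ defines a locally 1-Lipschitz function on $U$.

*Step 3: Conclusion.* Since $C$ is open, $u$ calibrates the image of a short radial segment around each $v\in C$. By Lemma B.1,
$$\nabla u(E(v))=\phi_{|v|}(v/|v|).$$
The right side is continuous on $C$ and $E|_C$ is proper, so $\nabla u$ is continuous. We thus have eikonal functions on arbitrarily large balls. Translate them by deck transformations and apply Lemma B.1. ∎

**Proof of Corollary 10.** By Theorems 2 and 9, the metrics in question have a line through every point of $M$. This property is closed in the $C^0$ topology, because limits of lines are lines. It remains to destroy it by a $C^0$-small perturbation.

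Multiply the metric by $(1+\sqrt\delta\,\psi_\delta)^2$, where $0\le\psi_\delta\le1$ equals $1$ on $B(x,\delta/2)$ and is supported in $B(x,\delta)$. A path through $x$ with both ends on $\partial B(x,\rho)$ now has length at least $2\rho+\delta^{3/2}$. By Lemma B.6, it is not minimizing when $\delta$ is small. So no line passes through a lift of $x$. ∎
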